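\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm,algorithmic,algorithm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{An Asymptotically Optimal Primal-Dual Approximation Algorithm for Convex Vector Optimization Problems}
\author{Claude}
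\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
An approximation algorithm for convex vector optimization problems (CVOPs) with $q$ objectives is presented whose number of scalar subproblems has the smallest possible leading constant. The algorithm always terminates. It returns finite $\eps$-solutions to the CVOP and to its geometric dual, and the primal solution consists of minimizers, not merely weak minimizers. On every instance it solves $(\gamma_{q-1}\Omega+o(1))\,\eps^{-(q-1)/2}$ scalar problems, where $\gamma_{q-1}$ is a sphere covering constant and $\Omega$ is a curvature integral of the lower image. No correct objective space method has a smaller leading term on any instance. Neither smoothness nor knowledge of the curvature is required. For two and three objectives and $\Omega>0$, the algorithms of L\"ohne, Rudloff and Ulus are shown to exceed this optimum by factors of at least $\sqrt2$ and $3\sqrt3/4$.

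\medskip\noindent
{\bf Keywords:} Vector optimization, convex programming, geometric duality, oracle complexity, instance optimality, sphere coverings.

\medskip\noindent
{\bf MSC 2020 Classification:} 90C29, 90C25, 90C60, 52A27
\end{abstract}

\section{Introduction}

Objective space methods in the tradition of Benson \cite{benson} approximate the upper image of a vector optimization problem by polyhedra, and they learn about this set only by solving scalar problems. Ehrgott, Shao and Sch\"obel \cite{ess} carried the approach over to convex problems. L\"ohne, Rudloff and Ulus \cite{lru} then gave a primal and a dual algorithm for convex vector optimization problems (CVOPs) with polyhedral ordering cones. Their main result \cite[Theorems 4.9 and 4.14]{lru} is conditional: a run that stops delivers a finite weak $\eps$-solution to the CVOP and a finite $\eps$-solution to its geometric dual. In \cite[Section 4.3]{lru} they point out that termination is left open and that only weak minimizers are obtained.

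Later work has concentrated on the order of convergence. Ararat, Ulus and Umer obtained a finite algorithm based on norm minimization \cite{auu1}. For $q$ objectives they proved a bound of $O(\eps^{-(q-1)})$ iterations for arbitrary norms and $O(\eps^{-(q-1)/2})$ for the Euclidean norm \cite{auu2}. Alshahrani \cite{alsh} extended the second bound to all $\ell_p$ norms with $1<p<\infty$. One iteration of these algorithms solves a scalar problem at every new vertex. The exponent $(q-1)/2$ cannot be improved. It also appears in Rote's analysis of the planar sandwich algorithm \cite{rote} and in Kamenev's theory of adaptive approximation of convex bodies, see \cite[Chapter 8]{lbk}. For two objectives, Daskalakis, Diakonikolas and Yannakakis \cite{ddy} bound the number of scalar problems of the chord algorithm by the size of a best approximation of the given instance times a logarithmic factor.

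Sharp constants are known for a related question in geometry, namely the size of a best approximating polytope of a given \emph{smooth} convex body. See McClure and Vitale \cite{mv}, Schneider \cite{schneider}, Gruber \cite{gruber} and B\"or\"oczky \cite{bor}. An algorithm for CVOPs faces three further difficulties: the set is unknown, it need not be smooth, and the error has to be certified from the computed data. In this paper we determine the sharp constant for the algorithmic problem. It is given by
\[
N(\eps)=\Big(\gamma_{q-1}\int_S\sqrt{\det H(s)}\,ds+o(1)\Big)\,\eps^{-(q-1)/2},
\]
where $N(\eps)$ counts all scalar problems, $S$ is the polytope of normalized weights, $-H$ is the almost everywhere defined Hessian of the optimal value of the weighted sum problem, and $\gamma_{q-1}$ is the number of balls per unit volume in a thinnest covering of $\R^{q-1}$ by unit balls. Going beyond \cite{lru} and \cite{alsh,auu1,auu2}, we
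\begin{enumerate}[(i)]
\setlength{\itemsep}{-1mm}
\item give one terminating algorithm that satisfies this formula on every instance,
\item show that on no instance a correct objective space method has a smaller leading term,
\item obtain primal and dual $\eps$-solutions in the sense of \cite{lru}, with minimizers in place of weak minimizers and without an interior point assumption,
\item prove that for $q\in\{2,3\}$ both algorithms of \cite{lru} have a strictly larger leading term whenever the integral is positive.
\end{enumerate}

Several ingredients are borrowed. Coverings in the curvature metric underlie \cite{schneider,gruber}, and meshes adapted to a Hessian are standard in interpolation theory \cite{csx}. Outer vertices are tested against the inner approximation in \cite{bf,dlsw}. Counting cuts by packing sums of points and normals goes back to Dudley \cite{dudley} and is used in \cite{lbk,auu2}. We add a rule by which the mesh tunes its own safety margin, and a proof that repairing its failures has negligible cost for every convex problem.

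Section~\ref{secPre} collects facts on coverings and convex functions. Section~\ref{secCVO} introduces the problem and proves the lower bound. The algorithm and the main result, Theorem~\ref{main}, are the subject of Section~\ref{secAlg}. The constant is evaluated for two examples in Section~\ref{secEx}.

\section{Preliminaries}\label{secPre}

We write $|\cdot|$ for the Euclidean norm on $\R^d$, $\B$ for the closed unit ball, $e^i$ for the unit vectors, $\vol$ for Lebesgue measure and $\#$ for cardinality. For a positive semidefinite matrix $B$ let $|u|_B:=(u^TBu)^{1/2}$. The semidefinite order is $\preceq$. Limits in $\eps$ are taken along an arbitrary sequence $\eps\downarrow0$. By comparing volumes, a ball of radius $r\delta$ in $\R^j$ contains at most $(2r+1)^j$ points with mutual distances larger than $\delta$. We call this the \emph{packing bound}.

Let $n_k$ be the least number of closed unit balls that cover $[0,k]^d$, $k=1,2,\dots$. Adding $k\Z^d$ to the centers of such a covering gives a periodic set $\Lambda_k$ with $\Lambda_k+\B=\R^d$.

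\begin{proposition}\label{cover}
The limit $\gamma_d:=\lim_k n_k/k^d$ exists, and the following statements hold.
\begin{enumerate}[(a)]
\setlength{\itemsep}{-1mm}
\item If $n$ unit balls cover a parallelepiped $\Pi$, then $n\ge\gamma_d\vol\Pi$.
\item A compact set $A$ contains at most $n_kk^{-d}\vol(A+k\sqrt d\,\B)$ points of $\Lambda_k$.
\item Every $u\in\R^d$ is a convex combination $\sum_i\mu_i\lambda_i$ of points $\lambda_i\in\Lambda_k$ with $|\lambda_i-u|\le2$ and $\sum_i\mu_i|\lambda_i-u|^2\le1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Tiling $\R^d$ by translates of $\Pi$ gives $n_k\le n(k+2\diam\Pi)^d/\vol\Pi$, so $\limsup_k n_k/k^d\le n/\vol\Pi$. The choice $\Pi=[0,j]^d$ shows that the limit exists, and (a) follows. For (b), note that each half-open cube of the grid $k\Z^d$ contains at most $n_k$ points of $\Lambda_k$. For (c), take the vertices $\lambda_i$ of a Delaunay cell containing $u$. They lie on the boundary of a ball, with center $z$ and radius $r$, whose interior misses $\Lambda_k$. Hence $r\le1$, and $\sum_i\mu_i|\lambda_i-u|^2=r^2-|u-z|^2\le 1$.
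\end{proof}

The number $\gamma_d\vol\B$ is the usual covering density. One has $\gamma_1=1/2$ and, by \cite{kershner}, $\gamma_2=2/(3\sqrt3)$.

Let $f:\R^d\to\R$ be convex. A point $s_0$ is called \emph{regular} if $f$ is differentiable at $s_0$ and there is a symmetric matrix $H=H(s_0)\succeq0$ such that, as $s\to s_0$ and uniformly in $p\in\partial f(s)$,
\begin{equation}\label{alex}
\begin{aligned}
p&=\nabla f(s_0)+H(s-s_0)+o(|s-s_0|),\\
f(s)&=f(s_0)+\nabla f(s_0)^T(s-s_0)+\tfrac12|s-s_0|_H^2+o(|s-s_0|^2).
\end{aligned}
\end{equation}
Alexandrov's theorem states that almost every point is regular, see \cite[Theorem 14.25]{villani}. For $p\in\partial f(s)$ we put
\[
\Delta(u;s,p):=f(u)-f(s)-p^T(u-s)\ge0 .
\]

\begin{proposition}\label{local}
Fix a regular point $s_0$ and $r,\rho>0$, and let $H=H(s_0)$. The following estimates are uniform in $u\in s_0+r\sqrt\eps\,\B$, in $s$, and in $p\in\partial f(s)$, $p'\in\partial f(u)$.
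\begin{enumerate}[(a)]
\setlength{\itemsep}{-1mm}
\item If $|s-s_0|\le r\sqrt\eps$, then $\Delta(u;s,p)$ and $\Delta(s;u,p')$ equal $\frac12|u-s|_H^2+o(\eps)$.
\item If $H\succ0$ and $|s-u|_H\ge\rho\sqrt\eps$, then both quantities are at least $\frac12\rho^2\eps-o(\eps)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Substituting \eqref{alex} gives (a). For (b), let $\tilde s$ be the point of the segment $[u,s]$ with $|\tilde s-u|_H=\rho\sqrt\eps$, and let $\tilde p\in\partial f(\tilde s)$, with $\tilde p=p$ if $\tilde s=s$. Convexity gives $\Delta(s;u,p')\ge\Delta(\tilde s;u,p')$, and monotonicity of $\partial f$ gives
\[
\Delta(u;s,p)=\Delta(u;\tilde s,\tilde p)+\Delta(\tilde s;s,p)+(p-\tilde p)^T(\tilde s-u)\ge\Delta(u;\tilde s,\tilde p).
\]
Now apply (a), with a larger $r$, to $u$ and $\tilde s$.
\end{proof}

We also need a standard inequality of Monge--Amp\`ere type.

\begin{proposition}\label{ma}
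Let $S,Y\subseteq\R^d$ be nonempty compact convex sets with $\nabla f(s)\in Y$ for almost all $s\in S$. Then $\int_S\det(\tau I+H(s))\,ds\le\vol(\tau S+Y)$ for every $\tau>0$.
\end{proposition}
\begin{proof}
Let $f_\delta$ be the standard mollification of $f$ and let $S'\subseteq\Int S$ be compact. For small $\delta$, the injective map $s\mapsto\tau s+\nabla f_\delta(s)$ sends $S'$ into $\tau S+Y$. Hence $\int_{S'}\det(\tau I+\nabla^2f_\delta)\le\vol(\tau S+Y)$. By \eqref{alex}, $\nabla^2f_\delta\to H$ at regular points. Apply Fatou's lemma and let $S'$ exhaust $\Int S$.
\end{proof}

\section{Convex Vector Optimization}\label{secCVO}

\subsection{Problem Setting and Solution Concepts}

We study the problem
\begin{equation}\label{P}
\text{minimize }\Gamma(x)\text{ with respect to }\le_C\text{ over }x\in\X,\tag{P}
\end{equation}
where $y\le_Cy'$ means $y'-y\in C$. The next assumption is in force from now on. It is implied by \cite[Assumption 4.1]{lru} when $q\ge2$.

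\begin{assumption}\label{ass}
The cone $C\subseteq\R^q$, $q\ge2$, is convex, polyhedral and pointed and has nonempty interior. The set $\X\subseteq\R^n$ is nonempty, compact and convex. The map $\Gamma:\X\to\R^q$ is continuous and $C$-convex, that is, $w^T\Gamma$ is convex for all $w$ in the dual cone $C^+$.
\end{assumption}

The \emph{upper image} is the closed convex set $\mathcal P:=\Gamma(\X)+C$. Put $d:=q-1$. As in \cite{lru}, fix $c\in\Int C$ and a nonsingular $q\times q$ matrix $T$ with last column $c$. For $s\in\R^d$ and $y\in\R^q$ define
\[
w(s):=\big((s_1,\dots,s_d,1)T^{-1}\big)^T,\qquad \ell_y(s):=-w(s)^Ty,\qquad f(s):=\max_{x\in\X}\ell_{\Gamma(x)}(s).
\]
The set $S:=\{s:w(s)\in C^+\}$ is a $d$-dimensional polytope, which $w$ maps onto $\{w\in C^+:c^Tw=1\}$. The map $y\mapsto\ell_y$ is a linear bijection onto the affine functions on $\R^d$. We have $\ell_{y+zc}=\ell_y-z$ for $z\in\R$, and $y\le_Cy'$ holds exactly if $\ell_y\ge\ell_{y'}$ on $S$. The function $f$ is convex and has Lipschitz constant $\beta_0:=\max_{x\in\X}|\nabla\ell_{\Gamma(x)}|$. From here on, $H$ and $\Delta$ refer to this $f$. We set
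\[
\Omega:=\int_S\sqrt{\det H(s)}\,ds ,
\]
which is finite by Proposition~\ref{ma}.

In this notation the geometric dual problem of \cite{heyde,lru} reads
\begin{equation}\label{D}
\text{maximize }D^*(t):=(s,-f(s))\text{ with respect to }\le_K\text{ over }t=(s,t_q)\in S\times\R,\tag{D}
\end{equation}
with $K:=\R_+e^q$. Its \emph{lower image} is $\mathcal D:=\{(s,\tau):s\in S,\ \tau\le-f(s)\}$. Distinct values of $D^*$ are incomparable, so every feasible point of \eqref{D} is a maximizer. A point $x\in\X$ is a \emph{minimizer} for \eqref{P} if $\Gamma(\X)$ misses $\Gamma(x)-(C\setminus\{0\})$, and a \emph{weak minimizer} if it misses $\Gamma(x)-\Int C$.

\begin{definition}[\cite{lru}]
A finite set $\bar\X\subseteq\X$ is a \emph{finite $\eps$-infimizer} of \eqref{P} if $\mathcal P\subseteq\conv\Gamma(\bar\X)+C-\eps c$. If all its elements are (weak) minimizers, it is a \emph{finite (weak) $\eps$-solution} to \eqref{P}. A finite set $\bar{\mathcal T}\subseteq S\times\R$ is a \emph{finite $\eps$-solution} to \eqref{D} if $\mathcal D\subseteq\conv D^*(\bar{\mathcal T})-K+\eps e^q$.
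\end{definition}

\subsection{Scalarizations and Certificates}

Fix $s^\circ\in\Int S$. For $s\in S$, $v\in\R^q$ and $\bar x\in\X$ we use the convex programs
\begin{align}
&\min\{w(s)^T\Gamma(x):x\in\X\},\tag{P$_1(s)$}\label{P1}\\
&\min\{z\in\R:x\in\X,\ \Gamma(x)\le_Cv+zc\},\tag{P$_2(v)$}\label{P2}\\
&\min\{w(s^\circ)^T\Gamma(x):x\in\X,\ \Gamma(x)\le_C\Gamma(\bar x)\}.\tag{P$_3(\bar x)$}\label{P3}
\end{align}
All three have solutions by compactness. The first two are those of \cite{lru}, and the third is the classical efficiency test. A pair $(x,s)\in\X\times S$ is called a \emph{contact} if $x$ solves \eqref{P1}. Its \emph{slope} $\nabla\ell_{\Gamma(x)}$ then belongs to $\partial f(s)$.

Let $(x^v,z^v)$ solve \eqref{P2}. By the minimax theorem,
\[
z^v=\min_{x\in\X}\max_{s\in S}\big(\ell_v(s)-\ell_{\Gamma(x)}(s)\big)=\max_{s\in S}\big(\ell_v(s)-f(s)\big).
\]
If $s^v$ attains the last maximum, then $w(s^v)$ is a multiplier of the cone constraint. As in \cite{lru}, solving \eqref{P2} is understood to include finding this multiplier. We obtain
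\begin{equation}\label{slack}
f\ge\ell_{\Gamma(x^v)}\ge\ell_v-z^v\ \text{ on }S,\quad\text{with equality throughout at }s^v .
\end{equation}
In particular $(x^v,s^v)$ is a contact.

Let $\cR=\{(x_i,s_i)\}$ be a nonempty finite set of contacts, and write $\ell_i:=\ell_{\Gamma(x_i)}$ and $p_i:=\nabla\ell_i$. It defines the approximations
\[
\cI_\cR:=\conv\{\Gamma(x_i)\}+C\ \subseteq\ \mathcal P\ \subseteq\ \cO_\cR:=\{y:\ell_y(s_i)\le f(s_i)\text{ for all }i\}
\]
and the bounds $L_\cR\le f\le U_\cR$, where
\[
L_\cR(u):=\max_i\ell_i(u),\qquad U_\cR(u):=\inf_\mu\sum_i\mu_if(s_i).
\]
Here $\mu$ runs over the representations of $u$ as a convex combination $\sum_i\mu_is_i$, and $\inf\emptyset=\infty$. The \emph{gap} $G_\cR:=U_\cR-L_\cR$ does not increase when contacts are added. For $p'\in\partial f(u)$ it can be written as
\begin{equation}\label{gap}
G_\cR(u)=\min_i\Delta(u;s_i,p_i)+\inf_\mu\sum_i\mu_i\Delta(s_i;u,p').
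\end{equation}

\begin{definition}
We call $\cR$ an \emph{$\eps$-certificate} if $\cO_\cR\subseteq\cI_\cR-\eps c$. The least cardinality of an $\eps$-certificate is denoted by $\nu(\eps)$.
\end{definition}

\begin{proposition}\label{cert}
The set $\cR$ is an $\eps$-certificate if and only if $G_\cR\le\eps$ on $S$. In that case $\{x_i\}$ is a finite $\eps$-infimizer of \eqref{P} and $\{(s_i,0)\}$ is a finite $\eps$-solution to \eqref{D}. Whenever the $s_i$ include the vertices of $S$, we have $U_\cR=\max_v\ell_v$ on $S$, where $v$ runs over the vertices of $\cO_\cR$.
\end{proposition}
\begin{proof}
By separation, $y\in\cI_\cR-\eps c$ holds exactly if $\ell_y\le L_\cR+\eps$ on $S$. By linear programming duality, $U_\cR=\sup_{y\in\cO_\cR}\ell_y$. This proves the equivalence. The primal assertion follows from $\mathcal P\subseteq\cO_\cR$, and the dual one is the inequality $U_\cR\le f+\eps$ on $S$. If the $s_i$ include the vertices of $S$, then $\cO_\cR$ has the pointed recession cone $C$, so it is the sum of $C$ and the convex hull of its vertices. Since $\ell_y\le0$ on $S$ for $y\in C$, the last claim follows.
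\end{proof}

\subsection{A Lower Bound}

By an \emph{objective space method} we mean a procedure of the following kind. In each step it chooses a function $\varphi:\R^q\to\R\cup\{\infty\}$ that is nondecreasing with respect to $\le_C$. A solver answers with a contact $(x,s)$ such that $x$ minimizes $\varphi\circ\Gamma$ on $\X$ and $w(s)$ is a multiplier, in the sense that
\[
w(s)^Ty>w(s)^T\Gamma(x)\quad\Longrightarrow\quad\varphi(y)\ge\varphi(\Gamma(x)).
\]
The method knows $C$, $c$ and $\eps$, and otherwise sees only the pairs $(\Gamma(x),s)$. When it stops, it returns some of the computed points $x$. It is \emph{correct} if these form a finite $\eps$-infimizer for every problem and all valid answers.

Problem \eqref{P1} corresponds to $\varphi(y)=w(s)^Ty$, and \eqref{P2} to $\varphi(y)=\max_{s\in S}w(s)^T(y-v)$. For a contact $(\bar x,s)$, problem \eqref{P3} corresponds to $\varphi(y)=w(s^\circ)^Ty$ on $\Gamma(\bar x)-C$ and $\varphi=\infty$ elsewhere, with the same $s$. The norm minimization of \cite{auu1} at a point $v\notin\mathcal P$ corresponds to $\varphi(y)=\dist(y-v,-C)$.

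\begin{proposition}\label{model}
The contacts obtained in a terminating run of a correct objective space method form an $\eps$-certificate. Hence the run has at least $\nu(\eps)$ steps.
\end{proposition}
\begin{proof}
Let $\cR$ be the set of these contacts, and suppose $y^*\in\cO_\cR\setminus(\cI_\cR-\eps c)$. As $\cI_\cR$ is closed, we may add a small positive multiple of $c$ to $y^*$ and assume $w(s_i)^Ty^*>w(s_i)^T\Gamma(x_i)$ for all $i$. Consider the problem of minimizing the identity over the polytope
\[
\X':=\conv\big(\{y^*\}\cup\{\Gamma(x_i)\}\big)+\{y\in C:w(s^\circ)^Ty\le1\}.
\]
Each $y\in\X'$ lies in $\mathcal P$ or satisfies $w(s_i)^Ty>w(s_i)^T\Gamma(x_i)$ for all $i$. In both cases $w(s_i)^Ty\ge w(s_i)^T\Gamma(x_i)$ and $\varphi_i(y)\ge\varphi_i(\Gamma(x_i))$, where $\varphi_i$ is the function chosen in step $i$. So all answers are valid for the new problem, and the same run is possible. Its output is not an $\eps$-infimizer, because $y^*\in\X'$.
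\end{proof}

\begin{theorem}\label{lower}
We have $\liminf_{\eps\downarrow0}\eps^{d/2}\nu(\eps)\ge\gamma_d\Omega$.
\end{theorem}
\begin{proof}
Let $\cR_\eps$ be $\eps$-certificates, and fix $\rho>1$ and $r>0$. Let $\chi_\eps(s_0)$ count the contacts of $\cR_\eps$ with $s_i\in s_0+\sqrt\eps\,[-r,r]^d$. Then $\int_{\R^d}\chi_\eps=(2r\sqrt\eps)^d\,\#\cR_\eps$.

Let $s_0\in\Int S$ be regular with $H=H(s_0)\succ0$. For small $\eps$, every $u$ in this cube satisfies $|u-s_i|_H<\rho\sqrt\eps$ for some $i$. Otherwise \eqref{gap} and Proposition~\ref{local}(b) would give $G_{\cR_\eps}(u)\ge\rho^2\eps-o(\eps)>\eps$. Put $b=b(s_0):=\rho\,\lambda_{\min}(H)^{-1/2}$. If $r>b$, the cube $s_0+\sqrt\eps\,[b-r,r-b]^d$ is thus covered by $\chi_\eps(s_0)$ balls of radius $\rho\sqrt\eps$ in the norm $|\cdot|_H$. Applying the map $(\rho\sqrt\eps)^{-1}H^{1/2}$ and Proposition~\ref{cover}(a), we get
\[
\chi_\eps(s_0)\ge\gamma_d\sqrt{\det H}\,\big(2(r-b)_+/\rho\big)^d .
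\]
Fatou's lemma yields
\[
\liminf\eps^{d/2}\#\cR_\eps\ge\gamma_d\,\rho^{-d}\int_{\{s\in S:\,H(s)\succ0\}}\sqrt{\det H(s)}\,\big(1-b(s)/r\big)_+^d\,ds .
\]
Let $r\to\infty$ and then $\rho\downarrow1$.
\end{proof}

\section{An Algorithm for CVOPs}\label{secAlg}

The algorithm has two phases. The first estimates $H$ and solves weighted sum problems on a mesh adapted to the estimate. The second closes the remaining gaps by means of \eqref{P1} and \eqref{P2}. Every contact found in these phases is added to a set $\cR$.

We fix integers $k=k(\eps)\ge2$ such that $k\to\infty$ and $h:=k^3\sqrt\eps\to0$, for example $k=1+\lceil\eps^{-1/8}\rceil$. The closed cubes of the grid $\sqrt\eps\,\Z^d$ are called \emph{cells}, and those of the grid $h\Z^d$ are called \emph{blocks}. Each block is a union of cells.

\subsection{Mesh Phase}

A block $Q$ is \emph{admissible} if $Q+h\B\subseteq\Int S$. The phase begins by solving \eqref{P1} at the vertices of $S$ and at the vertices $a$ of all admissible blocks. Let $p(a)$ be the slope found at $a$, and let $\hat\beta$ be the largest of the norms $|p(a)|$, or zero if no block is admissible. For an admissible block $Q=a+[0,h]^d$, let $A_Q$ be the matrix with columns $(p(a+he^i)-p(a))/h$. Let $B_Q$ be the positive semidefinite part of $(A_Q+A_Q^T)/2$.

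Near singularities of $f$ these estimates can be far too large, so we impose a budget. Sort the admissible blocks by increasing $\det(I+B_Q)$, and \emph{select} the longest initial segment of the list for which
\begin{equation}\label{budget}
\sum_{Q\text{ selected}}h^d\det(I+B_Q)\le V:=(\diam S+2\hat\beta+1)^d .
\end{equation}

The selected blocks are processed one after another, using a counter $F$ that starts at zero. For the current block $Q$ we set
\begin{equation}\label{eta}
\eta_Q:=\min\{1,\ k^{-2}+\eps^{d/2}F\},\qquad B:=B_Q+\eta_QI,
\end{equation}
and solve \eqref{P1} at all points of the mesh
\begin{equation}\label{mesh}
\Lambda(Q):=\Big\{s\in\sqrt\eps\,B^{-1/2}\Lambda_k:\ \min_{u\in Q}|s-u|_B\le2\sqrt\eps\Big\}.
\end{equation}
Since $B\succeq k^{-2}I$, these points are within distance $2k\sqrt\eps\le h$ of $Q$ and thus lie in $\Int S$. A cell of $Q$ \emph{fails} if $G_\cR$ now exceeds $\eps$ somewhere on it. By Proposition~\ref{cert} this is decided by maximizing $\ell_v-L_\cR$ over the cell for each vertex $v$ of $\cO_\cR$. These are linear programs in the stored data. The number of failed cells of $Q$ is added to $F$.

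The feedback in \eqref{eta} is there because \eqref{alex} comes without a rate. A margin $\eta$ prescribed in advance could tend to zero faster than the estimation error.

\begin{proposition}\label{meshprop}
The mesh phase solves at most $(\gamma_d\Omega+o(1))\eps^{-d/2}$ scalar problems. For every $\eps>0$ it solves at most $\kappa(1+\eps^{-d/2})$, where $\kappa$ depends only on $S$ and $\beta_0$. At its end, the set $\{s\in S:G_\cR(s)>\eps\}$ is covered by $o(\eps^{-d/2})$ cells.
\end{proposition}
\begin{proof}
Let $s_0\in\Int S$ be regular. We first show that, for small $\eps$, all blocks $Q$ containing $s_0$ are selected. They are admissible for small $\eps$, and their vertices lie within $h\sqrt d$ of $s_0$. So \eqref{alex} gives
\begin{equation}\label{consistent}
B_Q\to H(s_0),
\end{equation}
and the slopes at their vertices tend to $\nabla f(s_0)$. Let $\beta$ be the supremum of $|\nabla f|$ over the regular points of $\Int S$. It follows that $\liminf V\ge(\diam S+2\beta+1)^d$. Put $m:=\det(I+H(s_0))+1$. The admissible blocks with $\det(I+B_Q)\le m$ form an initial segment of the list. Its cost in \eqref{budget} is at most
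\[
\sum_{Q\text{ admissible}}h^d\min\{m,\det(I+B_Q)\}\ \longrightarrow\ \int_S\min\{m,\det(I+H)\}\le(\diam S+2\beta)^d .
\]
Here we used \eqref{consistent} at almost every point, bounded convergence, and Proposition~\ref{ma} with $\tau=1$ and $Y=\beta\B$. Hence the whole segment is selected for small $\eps$, and it includes the blocks containing $s_0$. By bounded convergence, the part of $S$ outside the selected blocks has volume $o(1)$.

Next fix $\eta^*\in(0,1)$. We claim that, for small $\eps$, no cell containing $s_0$ fails in a block with $\eta_Q\ge\eta^*$. Write $H=H(s_0)$. By \eqref{consistent}, $B\succeq H+\frac12\eta^*I$ for small $\eps$. Hence $H\preceq\theta B$ with $\theta:=\|H\|/(\|H\|+\eta^*/2)<1$. Let $u$ be a point of the cell. By the definition of $\Lambda_k$ and Proposition~\ref{cover}(c), there are $s'\in\Lambda(Q)$ and a convex combination $u=\sum_i\mu_is_i$ of points of $\Lambda(Q)$ such that
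\[
|s'-u|_B^2\le\eps,\qquad |s_i-u|_B\le2\sqrt\eps,\qquad\sum_i\mu_i|s_i-u|_B^2\le\eps .
\]
All these points lie within $(\sqrt d+2/\sqrt{\eta^*})\sqrt\eps$ of $s_0$. Now \eqref{gap} and Proposition~\ref{local}(a) give $G_\cR(u)\le\theta\eps+o(\eps)$, uniformly in $u$. This proves the claim.

Let $F_\eps$ be the final value of $F$, so that $\eps^{d/2}F_\eps$ is the total volume of the failed cells. By the claim and bounded convergence, the blocks with $\eta_Q\ge\eta^*$ contribute $o(1)$ to this volume. Just before the last block with $\eta_Q<\eta^*$ is processed, we have $\eps^{d/2}F<\eta^*$. So the blocks with $\eta_Q<\eta^*$ contribute at most $\eta^*+h^d$. As $\eta^*$ was arbitrary,
\begin{equation}\label{tuned}
\eps^{d/2}F_\eps\to0\qquad\text{and}\qquad\max_Q\eta_Q\to0 .
\end{equation}
A point of $S$ with final gap larger than $\eps$ lies in a failed cell, in a cell inside $S$ that belongs to no selected block, or in a cell meeting $\bd S$. Each of these three families has total volume $o(1)$. This proves the last assertion.

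It remains to count. The vertices of admissible blocks number at most $2^dh^{-d}\vol S=2^dk^{-3d}\eps^{-d/2}\vol S$. The map $\eps^{-1/2}B^{1/2}$ sends $\Lambda(Q)$ onto $\Lambda_k\cap(\eps^{-1/2}B^{1/2}Q+2\B)$, and $\B\subseteq kB^{1/2}\B$. Proposition~\ref{cover}(b) therefore gives
\[
\#\Lambda(Q)\le\alpha_k\,\eps^{-d/2}h^d\sqrt{\det(B_Q+\eta_QI)},\qquad
\alpha_k:=\frac{n_k}{k^d}\Big(1+\frac{4+2k\sqrt d}{k^2}\Big)^d\to\gamma_d .
\]
Let $\omega_\eps$ be equal to $\sqrt{\det(B_Q+\eta_QI)}$ on each selected block $Q$ and zero elsewhere. The meshes have at most $\alpha_k\eps^{-d/2}\int_S\omega_\eps$ points in total. By \eqref{budget}, $\int_S\omega_\eps^2\le(\diam S+2\beta_0+1)^d$, so the Cauchy--Schwarz inequality yields the bound with $\kappa$. The same estimate shows that the functions $\omega_\eps$ are uniformly integrable. By \eqref{consistent} and \eqref{tuned} they converge to $\sqrt{\det H}$ almost everywhere on $S$. Hence $\int_S\omega_\eps\to\Omega$.
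\end{proof}

\subsection{Completion Phase}

This phase consists of \emph{rounds}. A round picks any vertex $v$ of $\cO_\cR$ and any $s\in S$ with
\begin{equation}\label{viol}
\ell_v(s)-L_\cR(s)>\eps ,
\end{equation}
and solves \eqref{P1} and \eqref{P2}. The phase ends when no such pair exists. By Proposition~\ref{cert}, $\cR$ is then an $\eps$-certificate.

\begin{proposition}\label{compl}
Start the completion phase from a finite set $\cR^0_\eps$ of contacts whose weights include the vertices of $S$. It ends after at most $\kappa(1+\eps^{-d/2})$ rounds, where $\kappa$ depends only on $S$ and $\beta_0$. If $E_\eps:=\{s\in S:G_{\cR_\eps^0}(s)>\eps\}$ is covered by $o(\eps^{-d/2})$ cells, then the number of rounds is $o(\eps^{-d/2})$.
\end{proposition}
\begin{proof}
We mark one new contact in every round. Let $\cR$ be the set at the start of the round. If $f(s)-L_\cR(s)>\eps/2$, the round is of the \emph{first kind}, and we mark the contact from \eqref{P1}. Otherwise it is of the \emph{second kind}. Then \eqref{viol} gives
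\begin{equation}\label{second}
z^v\ge\ell_v(s)-f(s)>\eps/2,
\end{equation}
and we mark $(x^v,s^v)$. Denote the marked contact of round $j$ by $(x_j,s_j)$, with affine function $\ell_j$ and slope $p_j$.

\emph{Step 1: termination.} Let $i<j$, and let $s_i$ and $s_j$ lie in the relative interior of the same face $S'$ of $S$, where $S'=S$ is allowed. We claim that
\begin{equation}\label{sep}
(p_i-p_j)^T(s_i-s_j)=\big[f(s_j)-\ell_i(s_j)\big]+\big[f(s_i)-\ell_j(s_i)\big]>\eps/2 .
\end{equation}
Both brackets are nonnegative. If round $j$ is of the first kind, the first bracket exceeds $\eps/2$. Suppose it is of the second kind. By \eqref{slack}, the affine function $\ell_j-\ell_v+z^v$ is nonnegative on $S'$ and vanishes at the relative interior point $s_j$. So it vanishes on $S'$. As $v\in\cO_\cR$, we get $f(s_i)-\ell_j(s_i)=f(s_i)-\ell_v(s_i)+z^v\ge z^v>\eps/2$. This proves \eqref{sep}.

Let $\pi$ be the orthogonal projection onto the linear space parallel to $S'$, and put $\zeta_j:=s_j+\pi p_j$. From $|a+b|^2\ge4a^Tb$ and \eqref{sep} we obtain $|\zeta_i-\zeta_j|>\sqrt\eps$. By the packing bound, at most
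\[
\big(1+2(\diam S+\beta_0)/\sqrt\eps\big)^{\dim S'}
\]
marked weights lie in the relative interior of $S'$. Summing over the faces proves the first assertion. The proper faces account for only $O(\eps^{-(d-1)/2})$ rounds.

\emph{Step 2: reduction to a local count.} Let $M_\eps$ be the number of rounds with $s_j\in\Int S$. Only these rounds are considered from now on, so $\zeta_j=s_j+p_j$. It suffices to show that every sequence $\eps\downarrow0$ has a subsequence along which $\eps^{d/2}M_\eps\to0$. Let $b_\eps=o(\eps^{-d/2})$ cells cover $E_\eps$, and pass to a subsequence with $\sum\eps^{d/2}b_\eps<\infty$. For each integer $r$, the points within distance $r\sqrt\eps$ of $E_\eps$ form a set of volume at most $(2r+1)^d\eps^{d/2}b_\eps$. By the Borel--Cantelli lemma, almost every $s_0\in\R^d$ satisfies
\begin{equation}\label{far}
\dist(s_0,E_\eps)/\sqrt\eps\to\infty .
\end{equation}

Fix $r\ge1$ and put $\chi_\eps(\zeta):=\#\{j:|\zeta_j-\zeta|\le r\sqrt\eps\}$. Then $\chi_\eps\le(2r+1)^d$ and $\int\chi_\eps=r^d\eps^{d/2}M_\eps\vol\B$. For small $\eps$, the function $\chi_\eps$ vanishes outside $W:=S+(\beta_0+1)\B$. We will show that
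\begin{equation}\label{thin}
\limsup\chi_\eps(\zeta)\le(2r+1)^{d-1}\qquad\text{for almost every }\zeta .
\end{equation}
The reverse Fatou lemma then gives $\limsup\eps^{d/2}M_\eps\le(2r+1)^{d-1}\vol W/(r^d\vol\B)$, and $r\to\infty$ finishes the proof.

The resolvent $\sigma:=(I+\partial f)^{-1}$ is a single-valued $1$-Lipschitz map on $\R^d$ \cite{minty}, and $\sigma(\zeta_j)=s_j$. By Rademacher's theorem it has a derivative $A=A(\zeta)$ at almost every $\zeta$. By the area formula, $\det A=0$ almost everywhere on the preimage under $\sigma$ of any null set, see \cite[Chapter 3]{eg}. We prove \eqref{thin} at points of differentiability, in two cases.

\emph{Step 3: $A$ or $I-A$ is singular.} Consider the quadratic form $\Psi(u):=(Au)^T(u-Au)$. Since $\zeta'-\sigma(\zeta')\in\partial f(\sigma(\zeta'))$ for all $\zeta'$, monotonicity of $\partial f$ shows $\Psi\ge0$. Also $\Psi(u)\le|u|^2/4$. By assumption $\Psi$ vanishes at some $u_0\ne0$. Being positive semidefinite, it is invariant under translation along $u_0$. So $\Psi(u)\le|\pi_0u|^2/4$, where $\pi_0$ is the orthogonal projection onto $u_0^\perp$. If two indices $i\ne j$ are counted by $\chi_\eps(\zeta)$, differentiability at $\zeta$ gives
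\[
s_i-s_j=A(\zeta_i-\zeta_j)+o(\sqrt\eps),\qquad p_i-p_j=(I-A)(\zeta_i-\zeta_j)+o(\sqrt\eps),
\]
uniformly in $i,j$. Then \eqref{sep} implies $\eps/2<|\pi_0(\zeta_i-\zeta_j)|^2/4+o(\eps)$. For small $\eps$ the projected points have mutual distances larger than $\sqrt\eps$, and the packing bound in dimension $d-1$ gives \eqref{thin}.

\emph{Step 4: $A$ and $I-A$ are invertible.} After discarding a null set of points $\zeta$, we may assume that $s_0:=\sigma(\zeta)$ is regular, does not lie in $\bd S$, and satisfies \eqref{far}. Inserting \eqref{alex} into $\zeta'-\sigma(\zeta')\in\partial f(\sigma(\zeta'))$ and letting $\zeta'\to\zeta$ gives $I-A=H(s_0)A$. Hence $H:=H(s_0)\succ0$.

We show that $\chi_\eps(\zeta)=0$ for small $\eps$. If round $j$ is counted, then $|s_j-s_0|\le r\sqrt\eps$. For $s_0\notin S$ this is impossible when $\eps$ is small, so let $s_0\in\Int S$. Let $(v,s)$ be the pair chosen in round $j$. By \eqref{viol} we have $s\in E_\eps$. For small $\eps$, \eqref{far} implies
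\[
s_j\notin E_\eps\qquad\text{and}\qquad|s-s_j|_H\ge2\sqrt\eps .
\]
In particular $s\ne s_j$, so the round is of the second kind. Therefore $z^v=\ell_v(s_j)-f(s_j)\le G_\cR(s_j)\le\eps$. With \eqref{slack} and \eqref{second} we find
\[
\Delta(s;s_j,p_j)=f(s)-\ell_j(s)\le f(s)-\ell_v(s)+z^v<\eps/2 .
\]
But Proposition~\ref{local}(b) gives $\Delta(s;s_j,p_j)\ge2\eps-o(\eps)$. This contradiction completes the proof of \eqref{thin}.
\end{proof}

\subsection{Primal-Dual Algorithm}

Algorithm~\ref{alg} joins the two phases and then replaces the points that might be only weak minimizers.

\begin{algorithm}[ht]
\caption{Primal-Dual Approximation Algorithm for \eqref{P} and \eqref{D}}\label{alg}
\begin{algorithmic}[1]
\STATE Solve \eqref{P1} at the vertices of $S$ and of the admissible blocks; store the contacts in $\cR$;
\STATE Compute the matrices $B_Q$ and select blocks according to \eqref{budget}; $F\gets0$;
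\FOR{each selected block $Q$}
\STATE Compute $\eta_Q$ and $\Lambda(Q)$ from \eqref{eta} and \eqref{mesh};
\STATE Solve \eqref{P1} for all $s\in\Lambda(Q)$ and add the contacts to $\cR$;
\STATE $F\gets F+{}$number of failed cells of $Q$;
\ENDFOR
\WHILE{a vertex $v$ of $\cO_\cR$ and a point $s\in S$ satisfy \eqref{viol}}
\STATE Solve \eqref{P1} and \eqref{P2} and add both contacts to $\cR$;
\ENDWHILE
\STATE $\bar\X\gets\{x:(x,s)\in\cR,\ s\in\Int S\}$; $\bar{\mathcal T}\gets\{(s,0):(x,s)\in\cR\}$;
\STATE For each $(\bar x,s)\in\cR$ with $s\in\bd S$, add a solution of \eqref{P3} to $\bar\X$;
\RETURN $\bar\X$ and $\bar{\mathcal T}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold. For every $\eps>0$, Algorithm~\ref{alg} terminates with a finite $\eps$-solution $\bar\X$ to \eqref{P} and a finite $\eps$-solution $\bar{\mathcal T}$ to \eqref{D}. The total number $N(\eps)$ of scalar problems is at most $\kappa(1+\eps^{-(q-1)/2})$, where $\kappa$ depends only on $S$ and $\beta_0$. However the optimal solutions and the pairs in line~8 are chosen,
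\[
\lim_{\eps\downarrow0}\eps^{(q-1)/2}N(\eps)=\lim_{\eps\downarrow0}\eps^{(q-1)/2}\nu(\eps)=\gamma_{q-1}\,\Omega .
\]
In particular, if $\Omega>0$, every correct objective space method needs at least $(1-o(1))N(\eps)$ scalar problems on the same instance.
\end{theorem}
\begin{proof}
By Proposition~\ref{compl} the algorithm terminates, and after line~10 the set $\cR$ is an $\eps$-certificate. By Proposition~\ref{cert}, $\bar{\mathcal T}$ is a finite $\eps$-solution to \eqref{D}, and the points stored in $\cR$ form a finite $\eps$-infimizer. Line~12 replaces points by points whose images are smaller or equal with respect to $\le_C$. Hence $\bar\X$ is a finite $\eps$-infimizer as well.

For $y\in C\setminus\{0\}$, the affine function $s\mapsto w(s)^Ty$ is nonnegative on $S$ and not identically zero. So it is positive on $\Int S$. Therefore a solution of \eqref{P1} with $s\in\Int S$ is a minimizer. A solution of \eqref{P3} is a minimizer too, since a point dominating it would be feasible for \eqref{P3} and have a smaller value. Thus $\bar\X$ is a finite $\eps$-solution to \eqref{P}.

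A contact with weight in $\bd S$ comes from a vertex of $S$ or from line~9. So lines~8--12 solve at most four scalar problems per round, plus one for each vertex of $S$. Propositions~\ref{meshprop} and~\ref{compl} now give the bound with $\kappa$ and $\limsup\eps^{d/2}N(\eps)\le\gamma_d\Omega$. Since $\nu(\eps)\le\#\cR\le N(\eps)$, Theorem~\ref{lower} yields both limits. The last assertion follows from Proposition~\ref{model}.
\end{proof}

For two and three objectives we can show that the gain over \cite{lru} is strict.

\begin{proposition}\label{benson}
Let $q\in\{2,3\}$ and $\Omega>0$. Let $N'(\eps)$ be the number of scalar problems in a run of Algorithm~1 or~2 of \cite{lru}, in any of their variants, with $N'(\eps)=\infty$ if the run does not stop. Then $\liminf N'(\eps)/N(\eps)$ is at least $\sqrt2$ for $q=2$ and at least $3\sqrt3/4$ for $q=3$.
\end{proposition}
\begin{proof}
A terminating run yields a face-to-face subdivision of $S$ into polytopes $\Pi$, together with affine functions $\ell_\Pi$, such that
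\begin{equation}\label{subdiv}
f-\ell_\Pi\ge0\text{ on }S,\qquad f-\ell_\Pi\le\eps\text{ on }\Pi,\qquad N'(\eps)\ge\#\text{polytopes}+\#\text{vertices}.
\end{equation}
To see this, let $\cR$ consist of the initial contacts and those that produced a cut. For the primal algorithm, take the regions of linearity of $U_\cR$. Their vertices are weights in $\cR$. The regions correspond to the vertices $v$ of $\cO_\cR$, and for each of these a further problem with $z^v\le\eps$ was solved. Put $\ell_\Pi=\ell_v-\eps$. For the dual algorithm, take the regions of linearity of $L_\cR$ and its affine pieces. Each piece comes from a contact in $\cR$, and at each vertex a further problem was solved that showed $f-L_\cR\le\eps$. Convexity extends this inequality to $\Pi$.

Fix $\rho>\sqrt2$ and a regular point $s_0\in\Int S$ with $H=H(s_0)\succ0$. Let $s_0\in\Pi$ and $\psi:=f-\ell_\Pi$. Completing the square in \eqref{alex} gives $\psi(u)=\frac12|u-s^*|_H^2+b+o(|u-s_0|^2)$, with a remainder that does not depend on $\ell_\Pi$. For small $\eps$ we have $|s^*-s_0|_H\le2\sqrt\eps$. Otherwise a step of this length from $s_0$ towards $s^*$ would lower $\psi$ by at least $2\eps-o(\eps)$, contrary to \eqref{subdiv}. It follows that $\psi(s^*)\ge0$, and that $\psi(u)>\psi(s^*)+\eps$ for $|u-s^*|_H=\rho\sqrt\eps$. By convexity, $\Pi$ lies in the ellipsoid $|u-s^*|_H\le\rho\sqrt\eps$.

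Give $\Pi$ the weight $m_\Pi:=2$ if $d=1$, and half its number of sides if $d=2$. Then $N'(\eps)\ge\sum_\Pi m_\Pi$ by \eqref{subdiv} and Euler's formula. A convex $j$-gon in the unit disc has area at most $\frac j2\sin\frac{2\pi}j\le\frac j2$. So in both dimensions $\sqrt{\det H}\,\vol\Pi\le m_\Pi(\rho\sqrt\eps)^d$. If $\Pi(s)$ denotes a polytope containing $s$, Fatou's lemma gives
\[
\liminf\eps^{d/2}N'(\eps)\ge\liminf\int_S\frac{\eps^{d/2}m_{\Pi(s)}}{\vol\Pi(s)}\,ds\ge\rho^{-d}\,\Omega .
\]
Let $\rho\downarrow\sqrt2$ and divide by $\gamma_d\Omega$.
\end{proof}

\subsection{Remarks}

1. Theorem~\ref{main} counts the problems that involve $\Gamma$ and $\X$. Vertex enumeration and linear programs in the stored data are not counted, and no claim about running time is made. The sets $\Lambda_k$ do not depend on the instance. They can be computed by quantifier elimination over the reals, and $k$ may grow as slowly as desired. All but $o(\eps^{-d/2})$ of the scalar problems are weighted sum problems.

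2. The limit is taken for a fixed instance, and no rate of convergence is asserted. If $\Omega=0$, as for linear problems, the theorem gives $N(\eps)=o(\eps^{-d/2})$ but no bound on $N(\eps)/\nu(\eps)$. The lower bound does not cover methods that use formulas for $\Gamma$ or form new decision vectors from computed ones.

3. The constant can be bounded from the data. Let $C=\R^q_+$, $c=(1,\dots,1)^T$, $T=(e^1,\dots,e^d,c)$ and $\Gamma(\X)\subseteq[0,1]^q$. Then $\vol S=1/d!$, and all slopes lie in $Y=[-1,0]^d+[0,1](1,\dots,1)^T$, which has volume $q$. Proposition~\ref{ma} with $\tau\downarrow0$ and the Cauchy--Schwarz inequality give $\Omega\le\sqrt{q/(q-1)!}$. For $q=2$, equality holds for $\Gamma(x)=((1-x)^2,x^2)^T$ on $[0,1]$.

\section{Examples}\label{secEx}

We evaluate the constant for the two biobjective examples of \cite{lru}. In both, $C=\R^2_+$ and $c=(1,1)^T$, and we use $w(s)=(s,1-s)^T$, so that $S=[0,1]$.

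\begin{example}\label{ex1}
In \cite[Example 5.1]{lru}, $\Gamma$ is the identity on the unit disc centered at $(1,1)^T$. Here $f(s)=|w(s)|-1$ and $H(s)=|w(s)|^{-3}$. Thus
\[
\gamma_1\Omega=\frac12\int_0^1\big(s^2+(1-s)^2\big)^{-3/4}\,ds\approx0.699 .
\]
\end{example}

\begin{example}\label{ex2}
In \cite[Example 5.2]{lru}, the objectives are the squared distances to $(3,1)^T$ and $(1,1)^T$, and $\X=\{x:|x_1|+2|x_2|\le2\}$. The weighted sum problem projects $(1+2s,1)^T$ onto $\X$. For $s\le3/4$ this gives $f(s)=-(1+2s)^2/5-4s(1-s)$, so $H=32/5$. For $s\ge3/4$ the solution is $(2,0)^T$ and $H=0$. The Hessian is discontinuous and vanishes on an interval, both of which Theorem~\ref{main} allows. We obtain $\gamma_1\Omega=\frac38\sqrt{32/5}=3/\sqrt{10}$.
\end{example}

Table~\ref{tab} sets the leading term beside the numbers of scalar problems reported in \cite[Tables 1 and 2]{lru}. The last column evaluates the formula. It is not a measured run, and at these tolerances the lower order terms of Algorithm~\ref{alg} need not be small.

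\begin{table}[ht]
\caption{Reported numbers of scalar problems and the optimal leading term}\label{tab}
\centering
\begin{tabular}{|l|l|c|c|c|}
\hline
Example & $\eps$ & primal alg.\ of \cite{lru} & dual alg.\ of \cite{lru} & $\gamma_1\Omega/\sqrt\eps$\\ \hline\hline
\ref{ex1} & $0.01$ & 17 & 19 & 7.0\\
 & $0.001$ & 45 & 43 & 22.1\\ \hline
\ref{ex2} & $0.01$ & 25 & 27 & 9.5\\
 & $0.001$ & 55 & 51 & 30.0\\ \hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem{alsh} M.~Alshahrani. Convergence rates for $\ell_p$ norm minimization in convex vector optimization. arXiv:2605.14324, 2026.

\bibitem{auu1} \c{C}.~Ararat, F.~Ulus, and M.~Umer. A norm minimization-based convex vector optimization algorithm. {\em J. Optim. Theory Appl.}, 194, 2022. arXiv:2104.10282.

\bibitem{auu2} \c{C}.~Ararat, F.~Ulus, and M.~Umer. Convergence analysis of a norm minimization-based convex vector optimization algorithm. {\em SIAM J. Optim.}, 34, 2024. arXiv:2302.08723.

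\bibitem{benson} H.~P. Benson. An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem. {\em J. Global Optim.}, 13:1--24, 1998.

\bibitem{bf} R.~Bokrantz and A.~Forsgren. An algorithm for approximating convex Pareto surfaces based on dual techniques. {\em INFORMS J. Comput.}, 25:377--393, 2013.

\bibitem{bor} K.~B\"or\"oczky, Jr. Approximation of general smooth convex bodies. {\em Adv. Math.}, 153:325--341, 2000.

\bibitem{csx} L.~Chen, P.~Sun, and J.~Xu. Optimal anisotropic meshes for minimizing interpolation errors in $L^p$-norm. {\em Math. Comp.}, 76:179--204, 2007.

\bibitem{ddy} C.~Daskalakis, I.~Diakonikolas, and M.~Yannakakis. How good is the Chord algorithm? {\em SIAM J. Comput.}, 45:811--858, 2016.

\bibitem{dlsw} D.~D\"orfler, A.~L\"ohne, C.~Schneider, and B.~Wei{\ss}ing. A Benson-type algorithm for bounded convex vector optimization problems with vertex selection. {\em Optim. Methods Softw.}, 37, 2022.

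\bibitem{dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. {\em J. Approx. Theory}, 10:227--236, 1974.

\bibitem{ess} M.~Ehrgott, L.~Shao, and A.~Sch\"obel. An approximation algorithm for convex multi-objective programming problems. {\em J. Global Optim.}, 50:397--416, 2011.

\bibitem{eg} L.~C. Evans and R.~F. Gariepy. {\em Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{gruber} P.~M. Gruber. Asymptotic estimates for best and stepwise approximation of convex bodies I. {\em Forum Math.}, 5:281--297, 1993.

\bibitem{heyde} F.~Heyde. Geometric duality for convex vector optimization problems. {\em J. Convex Anal.}, 20:813--832, 2013.

\bibitem{kershner} R.~Kershner. The number of circles covering a set. {\em Amer. J. Math.}, 61:665--671, 1939.

\bibitem{lru} A.~L\"ohne, B.~Rudloff, and F.~Ulus. Primal and dual approximation algorithms for convex vector optimization problems. {\em J. Global Optim.}, 60:713--736, 2014. arXiv:1308.6809.

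\bibitem{lbk} A.~V. Lotov, V.~A. Bushenkov, and G.~K. Kamenev. {\em Interactive Decision Maps}. Kluwer, 2004.

\bibitem{mv} D.~E. McClure and R.~A. Vitale. Polygonal approximation of plane convex bodies. {\em J. Math. Anal. Appl.}, 51:326--358, 1975.

\bibitem{minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. {\em Duke Math. J.}, 29:341--346, 1962.

\bibitem{rote} G.~Rote. The convergence rate of the sandwich algorithm for approximating convex functions. {\em Computing}, 48:337--361, 1992.

\bibitem{schneider} R.~Schneider. Zur optimalen Approximation konvexer Hyperfl\"achen durch Polyeder. {\em Math. Ann.}, 256:289--301, 1981.

\bibitem{villani} C.~Villani. {\em Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
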